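# A Short Proof of Convergence for Mirror Descent Dynamics in the Routing Game

Claude

*Autonomous unpublished manuscript*

Abstract— **Krichene, Krichene and Bayen showed that populations which choose routes by mirror descent, each with its own Bregman divergence and vanishing learning rates, approach the set of Nash equilibria at explicit rates. We prove their theorem by making two substitutions in one inequality, without regret bounds or averaged iterates. The resulting rates are never worse than the original ones, and are better when the learning rates decay slowly. These rates assume identical learning rates or bounded divergences. We show separately that convergence itself needs neither assumption.**

## I. INTRODUCTION

In a routing game, traffic shares a network whose edges slow down as their load grows. The equilibria minimize a convex potential [3], and a basic question is whether players who observe only their own path losses can find them.

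In [5], Blum et al. answer this question for the time averages of no-regret dynamics. In [12], Krichene, Krichene and Bayen prove that under mirror descent the iterates themselves converge to the equilibrium set. They give rates in two cases: identical learning rates, and population-dependent learning rates with bounded divergences. Their proof has four stages: a discounted regret bound, a passage from regret to Cesàro means, a majorization argument showing that the potential eventually decreases, and a passage from means back to iterates. In [10], Krichene et al. allow noisy losses and obtain, for power-law learning rates, the same exponents with an extra logarithm.

Shorter arguments are known for neighboring statements. For one divergence and one sequence of learning rates, the standard analysis combines convexity and the descent lemma with the three-point inequality of Chen and Teboulle [7]. See Birnbaum et al. [4], Bauschke et al. [2], Lu et al. [13], and the recent accounts [9, Theorem 10.9] and [16, Theorem 2]. In [8], Chen and Lu extend this analysis to congestion games in which each population has its own constant learning rate. In [6], Bùi and Combettes let the divergence vary with time, under conditions which exclude vanishing learning rates. None of these statements contains the heterogeneous case of [12].

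In this paper, we prove the whole theorem of [12] by the direct route. The proof consists of inequality (2), Lemma 1 and Theorem 1. It needs no regret bound, no averaged iterates, no bound on the losses, no Young or Jensen inequality, and no separate argument for monotonicity.

The method comes from the works just cited. For identical learning rates, our only saving over the standard analysis is that one scalar integral replaces the gradient computation, the convexity inequality and the descent lemma. The larger saving is for the full theorem, of which we know no earlier proof other than [12].

Two supplements follow, and the main proof uses neither. Section III-C recovers the regret and Cesàro bounds of [12]. Section IV proves convergence for all vanishing, non-summable learning rates. The abstract of [12] announces this, but its theorems cover only the two cases above.

### A. The routing game

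Consider a directed graph with edge set $E$, and populations $k=1,\dots,K$. Population $k$ spreads a mass $m_k>0$ over a finite set of paths $\mathscr P_k$. Its mass distribution $x^k$ belongs to

$$\Delta_k=\Big\{x^k\in\mathbb R_+^{\mathscr P_k}:\ \sum_p x^k(p)=m_k\Big\}.$$

Let $\Delta=\Delta_1\times\dots\times\Delta_K$. A point $x\in\Delta$ induces edge loads $\phi=Mx$, where $M$ is the edge-path incidence matrix. Each edge has a non-decreasing, $\lambda$-Lipschitz loss function $c_e$. The loss of a path $p\in\mathscr P_k$ is $\ell^k_p(x)=\sum_{e\in p}c_e(\phi_e)$, so that $\ell(x)=M^T(c_e(\phi_e))_{e\in E}$. Vector norms are Euclidean, and we set $L=\lambda\|M\|^2$, using the operator norm.

### B. Nash equilibria and the Rosenthal potential function

**Definition 1** (Nash equilibria)**.** *The set $\mathscr N$ of Nash equilibria consists of the $x\in\Delta$ at which every population uses only its cheapest paths, that is,*

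$$\langle \ell(x),x-y\rangle\le 0\qquad\text{for all }y\in\Delta. \tag{1}$$

The potential is $f(x)=\sum_e\int_0^{\phi_e}c_e(u)\,du$, and $f^*$ is its minimum over $\Delta$. We need one property of it: for all $x,x',y\in\Delta$,

$$f(x')-f(y)\le\langle\ell(x),x'-y\rangle+\frac L2\|x'-x\|^2. \tag{2}$$

To see this, write

$$f(x')-f(y)-\langle\ell(x),x'-y\rangle=\sum_e\int_{(My)_e}^{(Mx')_e}\big(c_e(u)-c_e(\phi_e)\big)\,du .$$

The integrand is non-positive to the left of $\phi_e$ and non-negative to the right. Moving the lower limit to $\phi_e$ can therefore only increase the integral, which is then at most $\frac\lambda2((Mx')_e-\phi_e)^2$. Summing over $e$ gives (2).

In particular, $\mathscr N$ is the set of minimizers of $f$, as is classical. If (1) holds, then (2) with $x'=x$ gives $f(x)\le f(y)$ for all $y$. If (1) fails at $y$, then (2) applied to the points $x,\ x+\epsilon(y-x),\ x$ shows that a small step towards $y$ lowers $f$. By compactness, $f(x_t)\to f^*$ thus implies that the distance from $x_t$ to $\mathscr N$ tends to zero, which we write $x_t\to\mathscr N$.

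## II. MIRROR DESCENT DYNAMICS

Each population runs the mirror descent method of Nemirovski and Yudin [15]. It has learning rates $\eta^k_t>0$ and a continuous, strongly convex function $\psi_k:\Delta_k\to\mathbb R$, with Bregman divergence

$$D_{\psi_k}(u,v)=\psi_k(u)-\psi_k(v)-\langle\nabla\psi_k(v),u-v\rangle\ \ge\ \frac{\sigma_k}2\|u-v\|^2,\qquad\sigma_k>0.$$

Starting from $x_1\in\Delta$, the populations update simultaneously:

$$x^k_{t+1}=\underset{u\in\Delta_k}{\arg\min}\ \ \langle\ell^k(x_t),u\rangle+\frac1{\eta^k_t}D_{\psi_k}(u,x^k_t). \tag{3}$$

We require $\psi_k$ to be differentiable only at the iterates, as (3) presupposes. This includes projected gradient descent, and the Hedge algorithm started with full support.

Throughout, $t_0$ is a time such that

$$L\eta^k_t\le\sigma_k\qquad\text{for all }k\text{ and all }t\ge t_0.$$

Such a time exists whenever the learning rates vanish. We assume only its existence.

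## III. CONVERGENCE RATES OF MIRROR DESCENT DYNAMICS

### A. A one-step bound

**Lemma 1** (One-step bound)**.** *Fix $y\in\Delta$ and let $d^k_t=D_{\psi_k}(y^k,x^k_t)$. For all $k$ and $t$,*

$$\langle\ell^k(x_t),x^k_{t+1}-y^k\rangle+\frac{\sigma_k}{2\eta^k_t}\|x^k_{t+1}-x^k_t\|^2\le\frac{d^k_t-d^k_{t+1}}{\eta^k_t}. \tag{4}$$

*Consequently, for $t\ge t_0$,*

$$f(x_{t+1})-f(y)\le\sum_k\frac{d^k_t-d^k_{t+1}}{\eta^k_t}. \tag{5}$$

*Proof.* Subtract $D_{\psi_k}(u,x^k_{t+1})/\eta^k_t$ from the objective in (3). The terms $\psi_k(u)$ cancel, so the result

$$u\mapsto\langle\ell^k(x_t),u\rangle+\frac{D_{\psi_k}(u,x^k_t)-D_{\psi_k}(u,x^k_{t+1})}{\eta^k_t}$$

is affine. The gradient at $x^k_{t+1}$ is unchanged, so by first-order optimality $x^k_{t+1}$ also minimizes this affine function over $\Delta_k$. Comparing its values at $x^k_{t+1}$ and $y^k$, and using $D_{\psi_k}(x^k_{t+1},x^k_t)\ge\frac{\sigma_k}2\|x^k_{t+1}-x^k_t\|^2$, gives (4).

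For $t\ge t_0$ we have $\sigma_k/\eta^k_t\ge L$. Summing (4) over $k$ and applying (2) with $x=x_t$ and $x'=x_{t+1}$ gives (5). ☐

### B. Convergence of $x_t$

**Theorem 1** (Convergence rates)**.** *Let $x^*\in\mathscr N$ and $t\ge t_0$.*

*(i) If all populations use the same learning rates $(\eta_t)$, then*

$$f(x_{t+1})-f^*\le\frac{\sum_kD_{\psi_k}(x^{*k},x^k_{t_0})}{\sum_{\tau=t_0}^t\eta_\tau}. \tag{6}$$

*In particular, $x_t\to\mathscr N$ if $\sum_t\eta_t=\infty$.*

*(ii) If, for each $k$, the sequence $(\eta^k_t)$ is non-increasing and $D_{\psi_k}$ is bounded by a constant $D_k$, then*

$$f(x_{t+1})-f^*\le\frac1{t-t_0+1}\sum_k\frac{D_k}{\eta^k_t}. \tag{7}$$

*In particular, $x_t\to\mathscr N$ if $t\eta^k_t\to\infty$ for all $k$.*

*Proof.* Apply (5) at a time $\tau\ge t_0$. For $y=x_\tau$, its right side is non-positive, so $f(x_{\tau+1})\le f(x_\tau)$. For $y=x^*$, it therefore gives

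$$f(x_{t+1})-f^*\le\sum_k\frac{d^k_\tau-d^k_{\tau+1}}{\eta^k_\tau}\qquad\text{for every }\tau=t_0,\dots,t. \tag{8}$$

In case (i), multiply (8) by $\eta_\tau$ and sum over $\tau$. The right side telescopes to at most $\sum_kd^k_{t_0}$.

In case (ii), sum (8) as it stands, and use

$$\sum_{\tau=s}^t\frac{d^k_\tau-d^k_{\tau+1}}{\eta^k_\tau}\le\frac{D_k-d^k_{t+1}}{\eta^k_t} \tag{9}$$

with $s=t_0$. Inequality (9) holds for $t=s$ because $d^k_s\le D_k$. It passes from $t-1$ to $t$ because $(D_k-d^k_t)/\eta^k_{t-1}\le(D_k-d^k_t)/\eta^k_t$. ☐

Theorem 1 contains the main result of [12], which combines Theorems 1 and 2 and Lemma 3 of that paper. For decreasing, vanishing, non-summable learning rates, that result bounds $f(x_t)-f^*$ in the two cases by

$$O\left(\frac{\sum_{\tau\le t}\eta_\tau^2}{\sum_{\tau\le t}\eta_\tau}\right)\qquad\text{and}\qquad O\left(\sum_k\Big(\frac{\sum_{\tau\le t}\eta^k_\tau}{t}+\frac1{t\eta^k_t}\Big)\right).$$

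Bound (6) replaces the first numerator, which is at least $\eta_1^2$, by a constant. Bound (7) removes the first term of the second estimate.

For example, if $\eta^k_t=\Theta(t^{-\alpha_k})$ with $\alpha_k\in(0,1)$, the decay exponent improves from $\min_k\min(\alpha_k,1-\alpha_k)$ to $\min_k(1-\alpha_k)$. For the values $\alpha_1=0.5$ and $\alpha_2=0.2$ simulated in [12], the guarantee improves from $O(t^{-1/5})$ to $O(t^{-1/2})$.

The game entered the proof only through (2). For any convex $f$ with $L$-Lipschitz gradient $\ell$, inequality (2) is the sum of the standard bounds $f(x)-f(y)\le\langle\ell(x),x-y\rangle$ and $f(x')-f(x)\le\langle\ell(x),x'-x\rangle+\frac L2\|x'-x\|^2$. Theorem 1 thus holds for every such potential.

### C. Regret and Cesàro convergence

The regret bounds in Theorems 1 and 2 of [12] also follow, with the same constants. For weights $\gamma_\tau>0$, let

$$R^k_t(y)=\sum_{\tau=1}^t\gamma_\tau\langle\ell^k(x_\tau),x^k_\tau-y^k\rangle,$$

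and let $L_k$ bound $\|\ell^k\|$ on $\Delta$.

**Corollary 1** (Regret bounds)**.** *For all $y\in\Delta$, $k$ and $t$, we have, in case (i) with $\gamma_\tau=\eta_\tau$ and in case (ii) with $\gamma_\tau=1$ respectively,*

$$R^k_t(y)\le\frac{L_k^2}{2\sigma_k}\sum_{\tau=1}^t\eta_\tau^2+D_{\psi_k}(y^k,x^k_1),\qquad R^k_t(y)\le\frac{L_k^2}{2\sigma_k}\sum_{\tau=1}^t\eta^k_\tau+\frac{D_k}{\eta^k_t}.$$

*Proof.* As in [12], combine (4) with Young's inequality $L_kr-\frac{\sigma_k}{2\eta}r^2\le\frac{L_k^2}{2\sigma_k}\eta$, where $r=\|x^k_{\tau+1}-x^k_\tau\|$ and $\eta=\eta^k_\tau$. This gives

$$\langle\ell^k(x_\tau),x^k_\tau-y^k\rangle\le\frac{L_k^2}{2\sigma_k}\eta^k_\tau+\frac{d^k_\tau-d^k_{\tau+1}}{\eta^k_\tau}.$$

Multiply by $\gamma_\tau$ and sum, telescoping in case (i) and using (9) with $s=1$ in case (ii). ☐

The Cesàro rates follow. By (2) with $x'=x$, the function $f$ is convex and $f(x_\tau)-f^*\le\langle\ell(x_\tau),x_\tau-x^*\rangle$. At the $\gamma$-weighted mean of $x_1,\dots,x_t$, the potential therefore exceeds $f^*$ by at most $\sum_kR^k_t(x^*)/\sum_{\tau\le t}\gamma_\tau$.

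## IV. ARBITRARY NON-SUMMABLE LEARNING RATES

Theorem 1, like the theorems of [12], leaves out some natural dynamics, such as two Hedge populations with unrelated learning rates. The next result covers them, without a rate. We are not aware of an earlier proof.

**Theorem 2** (Convergence under non-summable learning rates)**.** *If $\sum_t\eta^k_t=\infty$ for every $k$, then $x_t\to\mathscr N$.*

The proof borrows the uniqueness of equilibrium edge losses [3], the use of equilibria restricted to a support [11], and the usual argument that a limit of learning dynamics is an equilibrium, as in [14, Theorem 4.1]. The extremal choice of a limit point was suggested by the induction of Amemiya and Ando [1] for products of contractions in arbitrary order.

*Proof.* For $t\ge t_0$, inequality (5) with $y=x_t$ and strong convexity give

$$f(x_t)-f(x_{t+1})\ge\sum_k\frac{\sigma_k}{2\eta^k_t}\|x^k_{t+1}-x^k_t\|^2.$$

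Since $f$ and the learning rates are bounded,

$$r_s:=\sum_{\tau\ge s}\sum_k\frac{\|x^k_{\tau+1}-x^k_\tau\|^2}{\eta^k_\tau}\to0\qquad\text{and}\qquad\|x_{t+1}-x_t\|\to0. \tag{10}$$

Let $J(x)$ be the set of populations which, at $x$, put positive mass on two paths with different losses. Choose a limit point $z$ of $(x_t)$ for which $J=J(z)$ has the largest cardinality, and define

$$\rho(x)=\|\ell(x)-\ell(z)\|+\sum_{k\in J}\|x^k-z^k\|.$$

*Step 1: while $\rho$ is small, the populations in $J$ hardly move.* For $k\in J$, choose paths $p,q$ in the support of $z^k$ with $\ell^k_p(z)>\ell^k_q(z)$. With $\mathbf 1_p$ denoting a coordinate vector, let

$$v^k=\tfrac12\min\{z^k(p),z^k(q)\}\,(\mathbf 1_p-\mathbf 1_q),$$

so that $\langle\ell^k(z),v^k\rangle>0$. If $\epsilon_0,\beta>0$ are small enough, then for all $k\in J$ and all $x,x',x''$ in $U=\{x\in\Delta:\rho(x)\le\epsilon_0\}$,

$$k\in J(x),\qquad x^k\pm v^k\in\Delta_k,\qquad\langle\ell^k(x'),x''^k-x^k+v^k\rangle\ge\beta.$$

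Suppose $x_s,\dots,x_t\in U$, and let $k\in J$. Summing (4) with $y^k=x^k_s-v^k$ yields

$$\beta\sum_{\tau=s}^{t-1}\eta^k_\tau\le D_{\psi_k}(x^k_s-v^k,x^k_s)\le\psi_k(x^k_s-v^k)+\psi_k(x^k_s+v^k)-2\psi_k(x^k_s).$$

The second inequality comes from adding $D_{\psi_k}(x^k_s+v^k,x^k_s)\ge0$, which cancels the gradient term. The right side is at most $4\max|\psi_k|$. Hence, for a constant $C$ independent of $s$ and $t$,

$$\sum_{\tau=s}^{t-1}\eta^k_\tau\le C\qquad\text{and, by Cauchy–Schwarz,}\qquad\|x^k_t-x^k_s\|^2\le Cr_s. \tag{11}$$

*Step 2: the losses converge.* Let

$$W=\{w\in\Delta:\ J(w)=J\text{ and }w^k=z^k\text{ for all }k\in J\}.$$

Suppose $w,w'\in W$ have the same support, and let $\phi,\phi'$ be their edge loads. For $k\in J$ we have $w^k=w'^k$. For $k\notin J$, both $\ell^k(w)$ and $\ell^k(w')$ are constant on the common support, on which $w^k-w'^k$ sums to zero. Thus

$$0=\langle\ell(w)-\ell(w'),w-w'\rangle=\sum_e\big(c_e(\phi_e)-c_e(\phi'_e)\big)(\phi_e-\phi'_e).$$

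Each term is non-negative, hence zero, and so $\ell(w)=\ell(w')$. There are finitely many supports, so $\rho(W)$ is finite.

Suppose $\limsup\rho(x_t)>0$. Pick $\epsilon\notin\rho(W)$ with $0<\epsilon<\min\{\epsilon_0,\limsup\rho(x_t)\}$. Take $s_n\to\infty$ with $x_{s_n}\to z$ and $\rho(x_{s_n})<\epsilon$, and let $t_n$ be the first later time at which $\rho\ge\epsilon$. Along a subsequence, $x_{t_n}$ tends to a point $w$, and $\rho(w)=\epsilon$ because the steps vanish.

For large $n$, the points $x_{s_n},\dots,x_{t_n}$ all lie in $U$. By (10) and (11), $w^k=z^k$ for $k\in J$. Since $w\in U$, we also have $J(w)\supseteq J$, and maximality forces $J(w)=J$. Hence $w\in W$, contradicting the choice of $\epsilon$.

Therefore $\rho(x_t)\to0$, and in particular $\ell(x_t)\to\bar\ell:=\ell(z)$. The trajectory eventually stays in $U$, so (11) and non-summability force $J=\emptyset$. By maximality, $J(w)=\emptyset$ at every limit point $w$.

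*Step 3: limit points are equilibria.* Fix $k$. By Step 2, every limit point of the bounded sequence $\langle\bar\ell^k,x^k_t\rangle$ lies in the finite set $\{m_k\bar\ell^k_p:p\in\mathscr P_k\}$. Its increments vanish, so it converges to some $a_k$. For any $y\in\Delta$, it follows that

$$\langle\ell^k(x_t),x^k_{t+1}-y^k\rangle\to a_k-\langle\bar\ell^k,y^k\rangle.$$

If this limit were positive, (4) and non-summability would drive the non-negative sequence $d^k_t$ to $-\infty$. Every limit point $w$ therefore satisfies

$$\langle\ell(w),w-y\rangle=\sum_k\big(a_k-\langle\bar\ell^k,y^k\rangle\big)\le0,$$

which is (1). Compactness gives $x_t\to\mathscr N$. ☐

## V. CONCLUSION

The convergence theorem of [12] rests on inequality (5). Comparison with the current iterate shows that the potential decreases, and comparison with an equilibrium gives the rates. With a compactness argument, the same one-step bound gives convergence for all vanishing, non-summable learning rates. We obtain no rate in that generality, and it would be interesting to know which rates are possible when the divergences are unbounded and the learning rates are unrelated.
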